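# A Uniform Newton-type Inverse Function Theorem in Subanalytic Quasi-Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $F(x)=y$, where $F$ is a continuous subanalytic map on a compact subanalytic quasi-metric space and is known only through approximate values. We prove that one algorithm reaches residual $2^{-N}$ after $O(\log N)$ evaluations and arithmetic operations, with a constant that does not depend on $y$. The map may be nonsmooth, its fibers may have positive dimension, and $y$ may be a critical value or arbitrarily close to one. The order $\log N$ is optimal. More generally, every continuous function on a cube that has a first-order definition in terms of $F$ can be evaluated at this cost, uniformly in its argument. An application is the computation of Fréchet means from a distance oracle, uniformly over all samples of a given size.

## 1 Introduction

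Many spaces used in statistics and biology, such as the space of phylogenetic trees [1], are glued from pieces of different shapes. Equations and optimization problems on them are nonsmooth, and their solutions often lie on or near the singular set. With such problems in mind, Pinta [19] extended the Newton-Kantorovich theorem to quasi-metric spaces. That theorem requires Newton differentials with uniformly bounded quasi-inverses, which excludes singular solutions. The same work leaves for later the conversion of optimization problems into equations.

The strength of Kantorovich's inverse function theorem [11] is its uniformity. For all $y$ in a ball, $O(\log N)$ Newton steps give $N$ digits of $F^{-1}(y)$, so inverting $F$ costs little more than evaluating it; see also Brent [2]. Near a critical value this uniformity is lost. Already for $x^2=2^{-N}$, Newton's method started at $1$ needs a number of steps proportional to $N$. The question addressed here is whether the uniform bound can be recovered on the whole image of a singular, nonsmooth map.

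Fast convergence to one fixed solution is known in many situations. For nonsmooth problems we mention the semismooth Newton method [20] and the black-box methods of Lewis and Wylie [14], Charisopoulos and Davis [4], and Gebken and Ulbrich [9]. Their bounds on the number of evaluations rest on nonsingularity, sharpness, or a finite max structure. For singular analytic systems there are deflation [10], rank-truncated Newton steps [26], and endgames [16, 12]. The constants in these results depend on the solution. They may degenerate as $y$ approaches a more singular value, so compactness does not make them uniform.

The closest earlier results are those of Renegar [21, 22]. For polynomials of fixed degree, and for first-order formulas of fixed format over the real field, he showed that $O(\log N)$ arithmetic operations give $N$ digits of a bounded solution in the worst case. His algorithms read the coefficients and use algebraic elimination. Neither is available for a transcendental map given by its values.

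We prove a bound of this kind for all continuous subanalytic black boxes. Theorem 5.1 states that every continuous function on a cube that is first-order definable from $F$ can be evaluated to $N$ digits, anywhere on the cube, with $O(\log N)$ operations on $O(N)$-bit numbers. Theorem 5.3 is the resulting inverse function theorem. In it, a single algorithm solves $F(x)=y$ for every $y$ in the image of $F$, with a cost bound independent of $y$.

Several ingredients have known ancestors. The elimination of complements and the use of regular systems with a hierarchy of small parameters follow ideas of Wilkie [25]. Extrapolation along a solution path is the power series endgame of Morgan, Sommese and Wampler [16]. Our charts come from the preparation theorem [15, 18], in the manner of the rectilinearization in [5]. Uniformity comes from a new observation, Proposition 4.7. A suitable path ending at $y$ can be chosen to depend algebraically on the last coordinate of $y$. This is a first-order statement, so the remaining coefficients can be defined from $F$ alone and computed by induction on the dimension.

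The rest of this section fixes the setting. Section 2 reduces definable functions to minimax problems, and Section 3 turns these into regular equations. Section 4 presents the Newton-type method and constructs its starting data. The main results are proved in Section 5. Section 6 gives an example, and Section 7 discusses limitations.

### 1.1 Definitions and Basic Properties

We write $I=[-1,1]$ and use the maximum norm and the operator norms it induces. The map $\operatorname{clamp}$ projects each coordinate onto $I$. *Subanalytic* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. A property holds at *generic* points if it holds outside a closed, nowhere dense, subanalytic set.

We use the following facts. For (S1)–(S3) see [6, 7]. Fact (S4) is the preparation theorem [15, 18].

**(S1)** Subanalytic sets are closed under first-order definitions and have subanalytic choice functions. A subanalytic function is $C^2$ near generic points, and is piecewise monotone if it has one variable. A nonempty subanalytic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A subanalytic subset of $\mathbb R^d\times\mathbb R$ with empty interior has finite fibers over generic points of $\mathbb R^d$. In a subanalytic family, the finite members have bounded cardinality.

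**(S2)** If $f(p,\eta)>0$ is subanalytic, there is an integer $b\ge1$, independent of $p$, such that $\eta^b<f(p,\eta)<\eta^{-b}$ for all $\eta>0$ below a threshold depending on $p$.

**(S3)** If $f_1,f_2$ are continuous and subanalytic on a compact set, and $f_1$ vanishes wherever $f_2$ does, then $|f_1|\le C|f_2|^\alpha$ for some $C,\alpha>0$. In particular, such functions are Hölder continuous.

**(S4)** Given finitely many subanalytic functions on a subanalytic subset of $\mathbb R^d\times\mathbb R$, that set has a finite partition into subanalytic cells with the following property. On each open cell there is a continuous subanalytic *center* $\theta(x)$, whose graph misses the cell, such that each function has the form
$$M_0\,U(M_1,\dots,M_k),\qquad M_j(x,t)=a_j(x)\,|t-\theta(x)|^{r_j}.$$
Here the $a_j$ are subanalytic, the $r_j$ are rational, and $M_1,\dots,M_k$ are bounded. The function $U$ is analytic and has no zeros near the closure of the range of $(M_1,\dots,M_k)$.

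**Definition 1.1.** A quasi-metric space $(\mathbb M,\operatorname{dist})$ satisfies the axioms of a metric space, except possibly symmetry. We call it *subanalytic* if it is covered by the images of finitely many maps $\pi_i:I^n\to\mathbb M$ such that the functions $\operatorname{dist}(\pi_i(x),\pi_j(x'))$ are continuous and subanalytic. A map $F:\mathbb M\to\mathbb R^l$ is *continuous subanalytic* if every $F\circ\pi_i$ is. Points of $\mathbb M$ are represented by pairs $(i,x)$.

**Example 1.2.** Closed balls in tree space are subanalytic [17], as are compact analytic Riemannian manifolds [24]. So are compact semialgebraic sets of positive definite matrices with the affine-invariant distance, and cubes with an asymmetric subanalytic norm.

Until Theorem 5.3 we fix a continuous subanalytic map $F:I^n\to\mathbb R^l$, extended to $\mathbb R^n$ as $F\circ\operatorname{clamp}$.

**Definition 1.3.** A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ using $+$, $\cdot$, $<$, rational constants, and $F$.

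Definable sets are subanalytic, but most subanalytic sets are not definable. Definable families have definable choice functions [6, Chapter 6].

**Definition 1.4 (Fast Functions).** An *operation* is an arithmetic operation, comparison or rounding of rational numbers, a reading of the input, or an evaluation of $F$ at a rational point. Readings and evaluations have a prescribed tolerance, and any answer within it is allowed. A function $g:I^d\to\mathbb R$ is *fast* if there are a finite program and a constant $C$ with the following property. For all $y\in I^d$ and $N\ge2$, the program returns $g(y)$ within $2^{-N}$ after at most $C\log N$ operations on numbers with at most $CN$ bits.

The next lemma lets a program avoid a thin set without knowing where it lies.

**Lemma 1.5.** Let $Z\subset I^d$ be closed, nowhere dense and subanalytic. There are a finite set $\Gamma\subset I^d\cap\mathbb Q^d$, an integer $c\ge1$ and $r_0>0$ such that, for all $y\in I^d$ and $0<r<r_0$, more than half of the points $(1-r)y+r\gamma$, $\gamma\in\Gamma$, are at distance at least $r^c$ from $Z$.

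*Proof.* In a subanalytic family of subsets of $\mathbb R^d$ with empty interior, each member contains at most $c_0|A|^{d-1}$ points of any finite grid $A^d$, where $c_0$ depends only on the family. This follows by induction on $d$: the base points with infinite fiber form a family of the same kind, and the finite fibers have bounded size.

Apply this to the preimages of $Z$ under the maps $\gamma\mapsto(1-r)y+r\gamma$, and take $\Gamma=A^d$ with $|A|>2c_0$ odd. The median of the distances to $Z$ is then positive and continuous in $y$. Its minimum over $I^d$ is a positive subanalytic function of $r$, and (S2) applies. ∎

## 2 Algebraic Constructs

A first-order definition may involve exact equalities and unbounded quantifiers, neither of which can be tested from approximate values. We replace them by optimization over cubes, followed by one limit.

**Definition 2.1.** A *term* is a function built from variables and rational constants by addition, multiplication, absolute values and the components of $F$. A *minimax function* has the form
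$$\varphi(x)=\mathop{Q_1}_{r_1\in I}\cdots\mathop{Q_k}_{r_k\in I}\ \tau(x,r),\qquad Q_i\in\{\min,\max\},$$
where $\tau$ is a term. The class $\mathcal A$ consists of the locally uniform limits $\lim_{\lambda\to\infty}\varphi(x,\lambda)$ of minimax functions.

The members of $\mathcal A$ are continuous and definable.

**Remark 2.2.** Since $F$ is bounded and Hölder continuous, a term is Hölder continuous on each ball, with a fixed exponent and a constant polynomial in the radius. It can therefore be evaluated within $\varepsilon$, at a point of norm at most $1/\varepsilon$, by a bounded number of operations of accuracy $\varepsilon^c$. The exponent $c$ depends only on the term.

**Lemma 2.3 (Calculus Rules).** The class $\mathcal A$ is closed under sums, negation, pointwise maxima and minima, multiplication by nonnegative terms, substitution of terms, and minimization of a variable over $I$. If $G\in\mathcal A$ and $G(\cdot,\lambda)$ converges locally uniformly as $\lambda\to\infty$, then the limit belongs to $\mathcal A$.

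*Proof.* Minimax functions have the closure properties of the first sentence. Indeed, negation exchanges $\min$ and $\max$, and for a binary operation we make the bound variables disjoint and concatenate the prefixes. These properties pass to locally uniform limits.

For the last claim, write $G(x,\lambda)=\lim_{\mu\to\infty}\varphi(x,\lambda,\mu)$. The threshold for $\mu$ beyond which the error is at most $1/\lambda$ on $\|x\|\le\lambda$ is subanalytic in $\lambda$. By (S2), it is eventually smaller than some power $\lambda^b$. Hence $\varphi(x,\lambda,\lambda^b)$ has the required limit. ∎

Let $\mathcal Z$ be the class of zero sets of functions in $\mathcal A$. These functions can be taken nonnegative, so $\mathcal Z$ is closed under finite unions and intersections. Let $\mathcal P$ be the class of coordinate projections of sets in $\mathcal Z$.

**Lemma 2.4.** If $S\in\mathcal P$, then $\overline S\in\mathcal Z$.

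*Proof.* Let $S=\pi(A)$, where $A=\{\alpha=0\}$ and $0\le\alpha\in\mathcal A$. Put $A_\lambda=\{p\in A:\|p\|\le\lambda\}$ and $d_\lambda=\min\{1,\operatorname{dist}(\cdot,\pi A_\lambda)\}$. By compactness and (S2), there is $b$ such that, for large $\lambda$, every $p$ with $\|p\|\le\lambda$ and $\lambda^{2b}\alpha(p)\le1$ lies within $1/\lambda$ of $A_\lambda$. The function
$$G(x,\lambda)=\min\Big\{1,\ \min_{\|r\|\le1}\big(\|x-\pi(\lambda r)\|+\lambda^{2b}\alpha(\lambda r)\big)\Big\}$$
belongs to $\mathcal A$ and satisfies $d_\lambda-1/\lambda\le G(\cdot,\lambda)\le d_\lambda$ for large $\lambda$. The $1$-Lipschitz functions $d_\lambda$ converge locally uniformly to $\min\{1,\operatorname{dist}(\cdot,S)\}$. This limit therefore belongs to $\mathcal A$, and its zero set is $\overline S$. ∎

**Proposition 2.5.** Every continuous definable function $g:I^d\to I$ is the restriction of a member of $\mathcal A$.

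*Proof.* Let $\mathcal B$ be the class of Boolean combinations of sets in $\mathcal Z$. For nonnegative $\alpha,\beta\in\mathcal A$, the set $\{\alpha=0,\ \beta\ne0\}$ is the projection of the zero set of $\alpha(x)+\big|1-|u|\beta(x)\big|$. Thus $\mathcal B\subseteq\mathcal P$.

We show by induction on the dimension that every $S\in\mathcal P$ lies in $\mathcal B$. This is clear for the empty set. Otherwise, write $S=\{x:\exists u\ \alpha(x,u)=0\}$ with $\alpha\ge0$, and put
$$T=\overline S,\qquad L_\lambda=\Big\{x:\min_{\|r\|\le1}\alpha(x,\lambda r)=0\Big\},\qquad T'=\bigcap_{\lambda>0}\overline{T\setminus L_\lambda}.$$
The sets $L_\lambda$ increase to $S$, so $T\setminus S\subseteq T'\subseteq T$. By Lemma 2.4, $T\in\mathcal Z$. The set
$$W=\{(x,s):\ \exists\lambda\ \ s\lambda=1,\ s\ge0,\ x\in T\setminus L_\lambda\}$$
is a projection of a set in $\mathcal B$, so it lies in $\mathcal P$. Since $T'=\{x:(x,0)\in\overline W\}$, Lemma 2.4 gives $T'\in\mathcal Z$.

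A point of $T'$ lies either in $\overline S\setminus S$ or in $\overline{T\setminus L_j}\setminus(T\setminus L_j)$ for some integer $j$. These countably many sets have dimension less than $\dim S$, so $\dim T'<\dim S$. The induction hypothesis applies to $S\cap T'\in\mathcal P$, and
$$S=(T\setminus T')\cup(S\cap T')\in\mathcal B.$$

Thus $\mathcal B=\mathcal P$ is closed under Boolean operations and projections. It contains the sets given by equations and inequalities between terms, and hence all definable sets. By Lemma 2.4, the graph of $g$ is the zero set of some nonnegative $\alpha\in\mathcal A$. By compactness,
$$g(\operatorname{clamp}y)=\lim_{\lambda\to\infty}\ \min_{r\in I}\big(r+\lambda^2\alpha(\operatorname{clamp}y,r)\big)$$
uniformly in $y$. Lemma 2.3 completes the proof. ∎

## 3 Regular Systems

We now convert a minimax problem into a smooth square system. In one variable, a minimizer is enclosed by a short chord whose endpoints have almost the same value. Both endpoints are smooth points, even when the minimizer is not. In several variables, the construction is repeated at each endpoint.

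Let $G:\mathbb R^{d+1}\times I^k\to\mathbb R$ be continuous and subanalytic, and let $\varphi(p)=Q_1\cdots Q_k\,G(p,r)$. Put $s_i=1$ if $Q_i=\min$ and $s_i=-1$ if $Q_i=\max$. Extend $G$ by
$$\widehat G(p,r)=G(p,\operatorname{clamp}r)+\sum_{i=1}^k s_i\,|r_i-\operatorname{clamp}r_i|.$$
Applying $Q_k$ to $\widehat G$ over $r_k\in\mathbb R$ gives the extension of $Q_kG$, and all optimal $r_k$ lie in $I$.

**Definition 3.1 (Chord System).** Fix $y\in\mathbb R^d$, positive numbers $h,h_1,\dots,h_k$, and positive integers $b_1,\dots,b_k$. There is one unknown $z_\sigma$ for each binary word $\sigma$ of length less than $k$. Starting from $p_\emptyset=(y,1/h)$, define
$$p_{\sigma0}=(p_\sigma,z_\sigma),\qquad p_{\sigma1}=(p_\sigma,z_\sigma+h_i)\qquad(|\sigma|=i-1).$$
The points $p_\sigma$ with $|\sigma|=k$ are the *leaves*. Let $V_\sigma=\widehat G(p_{\sigma0\cdots0})$, where the word is padded with zeros to length $k$. The *chord system* is
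$$V_{\sigma1}-V_{\sigma0}=s_i\,h_i^{\,b_i}\qquad(|\sigma|=i-1,\ 1\le i\le k).\tag{1}$$

**Proposition 3.2.** Let $Z\subset\mathbb R^{d+1+k}$ be closed, nowhere dense and subanalytic. There are positive integers $a_i,b_i$ with the following property. For generic $y$, and for all $h>0$ below a threshold depending on $y$, the system (1) with $h_i=h^{a_i}$ has a solution with entries in $(-2,2)$ such that:

- (a) the leaves lie outside $Z$, and $\widehat G$ is $C^2$ near each of them;
- (b) the Jacobian of (1) is invertible;
- (c) $|V_\emptyset-\varphi(y,1/h)|\le kh$.

*Proof.* Enlarge $Z$ so that $\widehat G$ is $C^2$ outside it, and use induction on $k$. For $k=0$ there are no unknowns, and (a) holds because $Z$ has a finite fiber over generic $y$.

Let $k\ge1$. After changing the sign of $G$ if necessary, we may assume $s_k=1$. Write the argument of $\widehat G$ as $(p,x)$ with $x\in\mathbb R$. Let $u(p)=\min_x\widehat G(p,x)$, and let $x^*(p)\in I$ be the largest minimizer.

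*The last equation.* By (S2), there is $b_k$ such that $\widehat G(p,x^*+\eta)-u(p)>\eta^{b_k}$ for small $\eta>0$. For generic $p$, the fiber of $Z$ is finite. By (S1), there is then a positive subanalytic $r(p)\le1/2$ such that, for $0<\eta<r(p)$, the preceding inequality holds and
$$(p,x^*\pm\eta)\notin Z,\qquad \partial_x\widehat G(p,x^*-\eta)\le0<\partial_x\widehat G(p,x^*+\eta).$$
For such $\eta$, consider $\Delta(x)=\widehat G(p,x+\eta)-\widehat G(p,x)$ on $[x^*-\eta,x^*]$. It is continuous, has positive derivative in the interior, and satisfies
$$\Delta(x^*-\eta)\le0<\eta^{b_k}<\Delta(x^*).$$
So $\Delta(x)=\eta^{b_k}$ has a unique solution $\xi(p,\eta)\in(x^*-\eta,x^*)$. Near generic $p$, the functions $x^*$ and $r$ are continuous, and the implicit function theorem shows that $\xi$ is $C^2$. Put $u_\eta(p)=\widehat G(p,\xi(p,\eta))$.

*Convergence of $u_\eta$.* We claim that $u_\eta\to u$ in $C^1$ near generic points as $\eta\downarrow0$. The difference $E=u_\eta-u$ tends to zero locally uniformly, because $|\xi-x^*|<\eta$. By (S1), each $\partial_{p_j}E(p,\eta)$ has a limit in $[-\infty,\infty]$.

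Suppose this limit is positive on an open set. Choose positive subanalytic $c(p)$ and $\eta_0(p)$ with $\partial_{p_j}E(p,\eta)>c(p)$ for $\eta<\eta_0(p)$. On a smaller closed ball both functions are continuous, and hence bounded away from zero. Integration along a segment then contradicts $E\to0$. Negative limits are excluded in the same way, so $\nabla_pE\to0$ at generic $p$.

Moreover, $\|\nabla_pE(p,\eta)\|$ is monotone in $\eta$ below a positive subanalytic threshold, which is continuous near generic $p$. Dini's theorem proves the claim. Let $Z'$ be a closed, nowhere dense, subanalytic set containing all exceptional $p$ met so far.

*The induction step.* Apply the induction hypothesis to $\min_{r_k\in I}G$, whose extension is $u$, and to $Z'$. Fix $(y,h)$ for which it gives a solution. Replace $u$ by $u_\eta$ in that system. The Jacobian is invertible, and $u_\eta\to u$ in $C^1$ near the leaves. For all small $\eta$, the perturbed system therefore has a nearby solution with invertible Jacobian. Its entries lie in $(-2,2)$, and its value $V_\emptyset$ has changed by at most $h$.

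Adjoin $z_\sigma=\xi(p_\sigma,\eta)$ for $|\sigma|=k-1$. This solves (1) with $h_k=\eta$, and (a) and (c) hold. The block of the Jacobian belonging to the new equations and unknowns is diagonal with positive entries. Its Schur complement is the Jacobian of the perturbed system, so (b) holds.

The existence of such a solution is a subanalytic condition on $(y,h,\eta)$. It thus holds for $\eta$ below a positive subanalytic threshold $H(y,h)$. By (S2), one integer $a_k$ satisfies $h^{a_k}<H(y,h)$ for generic $y$ and all small $h$. ∎

**Theorem 3.3 (Regular Representation).** Let $g:I^d\to I$ be continuous and definable. There are a square system $\Phi(z,y,h)\in\mathbb R^\nu$ whose components are terms in $(z,y,h,1/h)$, an open subanalytic set $\Omega\subseteq(-1,1)^d\times(0,1)$, and a bounded subanalytic $C^1$ map $z:\Omega\to\mathbb R^\nu$ with the following properties.

1. For $(y,h)\in\Omega$, the map $\Phi$ is $C^2$ near $(z(y,h),y,h)$. At this point it vanishes and $D_z\Phi$ is invertible.
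2. For generic $y$, we have $(y,h)\in\Omega$ for small $h$, and $z_1(y,h)\to g(y)$ as $h\downarrow0$.

*Proof.* By Proposition 2.5, $g(y)=\lim_{h\downarrow0}\varphi(y,1/h)$ for a minimax function $\varphi$. Take its chord system from Proposition 3.2, and add a new first unknown $z_1$ with the equation $z_1=V_\emptyset$. The Jacobian stays invertible. Choose solutions subanalytically, and restrict to the parameters where $|z_1|<2$. Let $\Omega$ be the set of parameters in $(-1,1)^d\times(0,1)$ near which this choice is defined and $C^1$. Passing to $\Omega$ removes a nowhere dense set, which has finite fibers over generic $y$. ∎

## 4 Newton-type Methods

The roots in Theorem 3.3 are regular, but their basins of attraction shrink as $h\to0$. We follow them along a path, using extrapolation to enter each successive basin.

**Definition 4.1.** A root $z$ of $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ is *$\rho$-regular* if $\Phi$ is $C^2$ near the closed ball of radius $\rho$ about $z$, $\|D^2\Phi\|\le1/\rho$ on this ball, and $\|D\Phi(z)^{-1}\|\le1/\rho$.

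**Lemma 4.2 (Corrector).** Let $z$ be $\rho$-regular with $\rho\le1/(20\nu)$. Suppose $\|x^0-z\|\le\rho^4$ and $\|\widetilde\Phi-\Phi\|\le\rho^{11}$. Let $J$ be the forward difference Jacobian of $\widetilde\Phi$ at $x^0$ with step $\rho^4$. Let $x^{j+1}$ be $x^j-J^{-1}\widetilde\Phi(x^j)$, rounded with error at most $\rho^{11}$. Then $\|x^5-z\|\le\rho^9$.

*Proof.* Each column of $J-D\Phi(z)$ has norm at most $2\rho^3+2\rho^7\le3\rho^3$. Hence $\|J-D\Phi(z)\|\le3\nu\rho^3$ and $\|J^{-1}\|\le2/\rho$. If $e_j=\|x^j-z\|\le\rho^4$, then
$$\|\widetilde\Phi(x^j)-J(x^j-z)\|\le4\nu\rho^3e_j+\rho^{11}.$$
It follows that $e_{j+1}\le8\nu\rho^2e_j+3\rho^{10}\le\frac12(\rho e_j+\rho^9)$. By induction, $e_j\le\rho^{4+j}$ for $j\le5$. ∎

Fix a system $\Phi(z,y,h)$ as in Theorem 3.3, positive integers $m$ and $C$, and a rational $w_0>0$. Put $K=9m$.

**Definition 4.3 (Seeds).** A *seed* is a pair of polynomial curves $Y:\mathbb R\to\mathbb R^{d+1}$ and $P:\mathbb R\to\mathbb R^\nu$, of degrees less than $10m$ and $K$ respectively, with coefficients bounded by $C$. It is *admissible for* $a\in\mathbb R$ if there is a polynomial curve $Q$ of degree less than $K$, with $Q_1(0)=a$, such that:

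- (A1) $\|P-Q\|\le w_0^{4m}/4$ on $[0,Kw_0]$;
- (A2) for $0<w\le Kw_0$, the last coordinate of $Y(w)$ is at least $w^m$, and $\Phi(\cdot,Y(w))$ has a $w^m$-regular root within $Cw^K$ of $Q(w)$.

Admissibility is a definable condition on $a$ and the coefficients of the seed.

**Definition 4.4 (Newton-type Method).** Put $w_k=w_0^{2^k}$. Start from a polynomial curve $P^0$ within $w_0^{4m}/4$ of $P$ on $[0,Kw_0]$. Given $P^k$, consider the nodes $w=w_k,2w_k,\dots,Kw_k$. At each node, apply the corrector to $\Phi(\cdot,Y(w))$ with $\rho=w^m$ and $x^0=P^k(w)$. Let $P^{k+1}$ be the polynomial curve of degree less than $K$ that interpolates the results.

**Theorem 4.5.** There is $w_*=w_*(\nu,m,C)>0$ such that, if $w_0\le w_*$ and the seed is admissible for $a$, then
$$|P^k_1(0)-a|\le w_0^{2^k}\qquad\text{for all }k.$$
Given the coefficients of the seed within $\varepsilon^c$, one obtains $a$ within $\varepsilon$ by $O(\log\log(1/\varepsilon))$ operations on numbers with $O(\log(1/\varepsilon))$ bits. The exponent $c$ and the implied constants do not depend on the seed.

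*Proof.* We show that $\|P^k-Q\|\le w_k^{4m}/2$ on $[0,Kw_k]$. This holds for $k=0$ by (A1). Assume it for $k$. At a node $w$, the starting point lies within $w_k^{4m}/2+Cw^{9m}\le w^{4m}$ of the root in (A2), provided $w_*$ is small. By Lemma 4.2, the result lies within $(C+1)w^{9m}$ of $Q(w)$.

Let $\Lambda$ be the Lebesgue constant of the nodes $1,\dots,K$ on $[0,K]$. Interpolation reproduces $Q$, so on $[0,Kw_k]$ we have
$$\|P^{k+1}-Q\|\le\Lambda(C+1)K^Kw_k^{9m}\le\tfrac12w_k^{8m}=\tfrac12w_{k+1}^{4m},$$
again for small $w_*$.

Stop as soon as $w_k\le\varepsilon$. All nodes used exceed $\varepsilon$, so $1/h\le\varepsilon^{-m}$ at each of them, and all tolerances exceed $\varepsilon^{11m}$. By Remark 2.2, each step takes a bounded number of operations of accuracy $\varepsilon^c$. The errors in the coefficients of $Y$ are absorbed in $\widetilde\Phi$, and those of $P$ in $P^0$. ∎

### 4.1 Uniform Starting Data

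It remains to find seeds for generic $y$ with the same $m$, $C$ and $w_0$, and in a form that can be computed.

A function on $(0,1)^d$ is a *unit* if it extends analytically and without zeros to a neighborhood of $[0,1]^d$. It is *normal* if it is zero or a unit times a monomial $v^\gamma$ with $\gamma\in\mathbb Z^d$. A bounded normal function has no negative exponents, so it is analytic near $[0,1]^d$.

**Lemma 4.6 (Fibered Charts).** Given finitely many subanalytic functions on $(-1,1)^d$, there are finitely many injective maps $\Psi:(0,1)^d\to(-1,1)^d$, analytic near $[0,1]^d$, whose images cover the generic points and whose compositions with the given functions are normal. For $d\ge1$ they have the form
$$\Psi(v)=\big(\psi(u),\ A(u)+B(u)\,v_d^{\,p}\big),\qquad u=\mu(v).\tag{2}$$
Here $\psi,A,B$ are analytic near $[0,1]^{d-1}$, and on the open cube $\psi$ is injective and $B$ has no zeros. The map $\mu(v)$ is $(v_1^q,\dots,v_{d-1}^q)$, possibly with one entry $v_i^q$ replaced by $(v_iv_d)^q$. The exponents $p,q$ are positive integers.

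*Proof.* The case $d=0$ is trivial. For $d\ge1$, write $y=(y',t)$, apply (S4), and consider an open cell $\alpha(y')<t<\beta(y')$ with center $\theta$. Replacing $t$ by $-t$ if necessary, assume $\theta\le\alpha$. Put
$$b=\beta-\theta,\qquad c=(\alpha-\theta)/b,\qquad s=(t-\theta)/b.$$
The cell is given by $c<s<1$, where $0\le c<1$.

Apply the induction hypothesis to the indicator of the base of the cell, to $\alpha,\beta,\theta,b,c$, and to the coefficients $a_j$ in (S4), all extended by zero. Keep the charts $\psi(u)$ with image in the base. Dividing the $u$-cube into small congruent cubes and rescaling preserves normality. After doing so, we are in one of the following cases. We set $u_j=v_j$ unless stated otherwise.

1. *$c$ is a unit.* Put $t=\alpha+(\beta-\alpha)v_d$. Then $s=c+(1-c)v_d$ is a unit.
2. *$c=0$.* Put $s=v_d$.
3. *$c=\eta u^\gamma$, with $0\ne\gamma\ge0$ and a unit $\eta\le1/2$.* Let $c_0=\eta$ and $c_i=\eta u_1^{\gamma_1}\cdots u_i^{\gamma_i}$. On the part $\eta<s<1$, put $s=\eta+(1-\eta)v_d$. On each part $c_i<s<c_{i-1}$ with $\gamma_i>0$, put $u_i=v_iv_d$ and $s=c_{i-1}(u)\,v_d^{\gamma_i}$.

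The functions $\alpha$ and $\beta$ are bounded and normal, so they are analytic near the closed cube. In cases 2 and 3 the same holds for $b=(\beta-\alpha)/(1-c)\le4$ and for $\theta$. Each resulting map therefore has the form (2) with $q=1$. These maps are injective and cover the generic points of the cell.

In each case $t-\theta=bs$ is normal in $v$, and so are the $a_j$. Now replace every $v_j$ by $v_j^q$, where $q$ is a common denominator of the exponents in (S4). All $M_j$ become normal. The bounded ones become analytic near the closed cube, so $U(M_1,\dots,M_k)$ becomes a unit. ∎

**Proposition 4.7.** Let $g$ and $\Phi$ be as in Theorem 3.3. There are $m$, $C$ and $w_0\le w_*$ with the following properties.

If $d=0$, some seed with rational coefficients is admissible for $g$.

If $d\ge1$, there are positive integers $J,D,p$ such that, for generic $y'\in I^{d-1}$, all but finitely many points of $I$ are covered by $J$ open intervals of the following kind. For each interval there are a number $A$ outside it and vectors $e_{-D},\dots,e_D$ such that, for every $t$ in the interval,
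$$\sum_{j=-D}^{D}e_j\,|t-A|^{j/p}\tag{3}$$
is the coefficient vector of a seed admissible for $g(y',t)$.

*Proof.* For $\omega\in\Omega$, consider the numbers $r\in(0,1]$ for which every $\tilde\omega=(\tilde y,\tilde h)$ within $r$ of $\omega$ has the following properties: it lies in $\Omega$, it has $\tilde h\ge r$, the root $z(\tilde\omega)$ of $\Phi(\cdot,\tilde\omega)$ is $r$-regular, and
$$\|z(\tilde\omega)-z(\omega)\|\le\|\tilde\omega-\omega\|/r.\tag{4}$$
All small $r$ qualify. Let $\rho(\omega)$ be half of their supremum. This is a positive subanalytic function on $\Omega$.

*Normalizing $z$ and $\rho$.* Apply (S4) to $\rho$ and the components of $z$, with $h$ as last variable. The generic points $y$ are covered by finitely many subanalytic sets $X$, each with a subanalytic function $b:X\to(0,1]$, such that $\{y\in X,\ 0<h<b(y)\}$ lies in one open cell. We may assume that $z_1(y,h)\to g(y)$ on $X$, and that either $\theta=0$ on $X$ or $b\le|\theta|/2$ on $X$. In these two cases, respectively,
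$$M_j=(a_jb^{r_j})\Big(\frac hb\Big)^{r_j}\qquad\text{or}\qquad M_j=(a_j|\theta|^{r_j})\Big(1-\frac b\theta\cdot\frac hb\Big)^{r_j}.$$
Apply Lemma 4.6 to the indicator of $X$, to $b$, and to the functions $a_jb^{r_j}$ in the first case or $a_j|\theta|^{r_j}$ and $b/\theta$ in the second. On a chart $\Psi$ with image in $X$, the function $b$ is a unit times $v^\beta$ with $\beta\ge0$. Put
$$h=\kappa\,v^\beta v_0^{\,q'},\qquad0<v_0<1,$$
where $q'$ is a common denominator of the $r_j$ and the rational $\kappa>0$ is so small that $h<b$. Then $h/b$ is a unit times $v_0^{q'}$, and all $M_j$ are normal in $(v,v_0)$. So are $\rho$ and the components of $z$. Being bounded, they are analytic near $[0,1]^{d+1}$.

*Constructing seeds.* For $v\in(0,1)^d$ and $0<w<1$, put $v(w)=v+w(\mathbf 1-v)$ and
$$\widehat Y_v(w)=\big(\Psi(v(w)),\ \kappa\,v(w)^\beta w^{q'}\big).$$
All coordinates of $v(w)$ lie in $[w,1)$. Since $\rho$ is normal and positive, there is $m$ such that $\rho(\widehat Y_v(w))\ge w^m$ for small $w$, uniformly in $v$ and in the chart.

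Let $Y_v$ be the Taylor polynomial of $\widehat Y_v$ at $w=0$ of degree less than $10m$. Let $Q_v$ be that of $z\circ\widehat Y_v$ of degree less than $K=9m$. Both expanded functions are analytic in $(v,w)$ near $[0,1]^{d+1}$. Hence the coefficients are bounded and, uniformly in $v$,
$$\|Y_v(w)-\widehat Y_v(w)\|=O(w^{10m}),\qquad\|Q_v(w)-z(\widehat Y_v(w))\|=O(w^{9m}).$$
For small $w$, the point $Y_v(w)$ is within $w^m$ of $\widehat Y_v(w)$. By the definition of $\rho$, its last coordinate is at least $w^m$, and $z(Y_v(w))$ is $w^m$-regular. By (4), this root lies within $O(w^{9m})$ of $Q_v(w)$. This proves (A2), with $C$ and $w_0\le w_*$ independent of $v$. Moreover,
$$(Q_v)_1(0)=\lim_{h\downarrow0}z_1(\Psi(v),h)=g(\Psi(v)).$$

We take $C$ larger than one plus all coefficient bounds before fixing $w_0$. By the Weierstrass approximation theorem, there is a curve $P_v$ satisfying (A1) whose coefficients are rational polynomials in $v$ and are bounded by $C$. The seed $(Y_v,P_v)$ is admissible for $g(\Psi(v))$. If $d=0$, its coefficients are rational.

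*Dependence on the last coordinate.* Let $d\ge1$. Fix $y'$ and a chart whose image meets the line over $y'$. By (2), $y'$ determines $u=\mu(v)$. The corresponding values of $t$ fill an open interval not containing $A(u)$. On this interval,
$$v_d=|B(u)|^{-1/p}\,|t-A(u)|^{1/p},$$
and each other coordinate $v_j$ equals $u_j^{1/q}$ or $u_j^{1/q}/v_d$.

By the chain rule, the coefficients of $Y_v$ are fixed polynomials in $v$ and in the derivatives of $\psi,A,B$ at $u$. These derivatives do not depend on $t$. The coefficients of $P_v$ are polynomials in $v$. The seed therefore has the form (3), with $D$ independent of $y'$.

There are finitely many charts, so $D$ and $p$ can be chosen common to all of them. For generic $y'$, their intervals omit only finitely many points of $I$. ∎

**Remark 4.8.** The charts in this proof are subanalytic, but they need not be definable, and the algorithm never evaluates them. They serve only to prove that the vectors $e_j$ exist.

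## 5 The Inverse Function Theorem

**Theorem 5.1 (Uniform Evaluation).** Let $F:I^n\to\mathbb R^l$ be continuous and subanalytic. Every continuous function $g:I^d\to\mathbb R$ that is definable from $F$ is fast.

*Proof.* After scaling, assume $|g|\le1$. Take $\Phi$ from Theorem 3.3 and the constants from Proposition 4.7. We use induction on $d$. If $d=0$, the program stores a rational admissible seed and applies Theorem 4.5. Let $d\ge1$.

*Definable starting data.* Collect the endpoints of the $J$ intervals, the numbers $A$, and the vectors $e_j$ of Proposition 4.7 into one vector $e$ of fixed length. The property of $(y',e)$ asserted there is definable, because $g$ and admissibility are definable. For generic $y'$, some $e$ has this property. By definable choice, there is a definable map $e(y')$ on $I^{d-1}$ that has it for generic $y'$.

Let $Z'$ be the closure of the set of points where this property fails or $e$ is discontinuous. It is definable and nowhere dense. The functions
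$$\delta(y')=\frac{\min\{1,\operatorname{dist}(y',Z')\}}{1+\|e(y')\|}\qquad\text{and}\qquad\delta(y')\,e(y')$$
are continuous and definable on $I^{d-1}$. By the induction hypothesis, they are fast.

*Evaluation away from a thin set.* Let $Z\subset I^d$ be the closure of the set of $(y',t)$ such that $y'\in Z'$ or $t$ is an endpoint listed in $e(y')$. It is nowhere dense. Outside $Z$, the point $t$ lies in one of the listed intervals. Also, $\delta(y')$ and the distances from $t$ to the endpoints are positive and continuous there. By compactness and (S2), these quantities are at least $\varepsilon^{c_1}$ whenever $\operatorname{dist}(y,Z)\ge\varepsilon$ and $\varepsilon$ is small. The exponent $c_1$ does not depend on $y$.

For such $y$ we have $\|e(y')\|\le\varepsilon^{-c_1}$. We can compute $e=(\delta e)/\delta$ to any fixed power of $\varepsilon$, and so find an interval containing $t$. For this interval $|t-A|\ge\varepsilon^{c_1}$. Formula (3) then gives an admissible seed to any fixed power of $\varepsilon$. It requires one $p$-th root, which takes $O(\log\log(1/\varepsilon))$ operations by bisection on the binary exponent followed by Newton's method.

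Theorem 4.5 now returns $g(y)$ within $\varepsilon$. The whole procedure consists of a bounded number of consecutive computations. Each takes $O(\log\log(1/\varepsilon))$ operations on numbers with $O(\log(1/\varepsilon))$ bits.

*Evaluation everywhere.* Since $g$ is Hölder continuous, we may replace $y$ by a rational point of $I^d$ with $O(N)$ bits. Take $\Gamma$ and $c$ from Lemma 1.5 for the set $Z$. Put $r=2^{-c_2N}$ and $\varepsilon=r^c$. Run the preceding procedure at every point $(1-r)y+r\gamma$ with $\gamma\in\Gamma$. If a run divides by zero or exceeds its bounds on operations or bits, stop it and record the value $0$.

More than half of the recorded values are within $\varepsilon+O(r^\alpha)$ of $g(y)$, where $\alpha$ is a Hölder exponent of $g$. The same is therefore true of their median. For a sufficiently large constant $c_2$, the total error is at most $2^{-N}$. ∎

Solution maps are often discontinuous or set-valued. For these the theorem gives a backward error bound.

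**Corollary 5.2.** Let $R\subset\mathbb R^d\times\mathbb R^k$ be compact and definable. There is a program that, for every $y$ in the projection $\pi R\subset\mathbb R^d$, returns $x$ with
$$\operatorname{dist}\big((y,x),R\big)\le2^{-N}.$$
It uses $O(\log N)$ operations on $O(N)$-bit numbers, uniformly in $y$.

*Proof.* After scaling, assume $\emptyset\ne R\subseteq I^{d+k}$. For $y\in I^d$, choose definably a point $(y^\sharp,s(y))\in R$ with $y^\sharp$ nearest to $y$ in $\pi R$. Let $Z$ be the closure of the set of discontinuities of $s$, and let $\delta=\min\{1,\operatorname{dist}(\cdot,Z)\}$. By Theorem 5.1, both $\delta$ and $\delta s$ are fast.

Let $r$ be a small fixed multiple of $2^{-N}$, and round $y$ within $r$. Evaluating $\delta$ at the points of Lemma 1.5, we find $\hat y$ within $3r$ of $y$ with $\delta(\hat y)\ge r^c/2$. Return $s(\hat y)=(\delta s)(\hat y)/\delta(\hat y)$, computed within $r$. Since $y\in\pi R$, we have $\|\hat y^\sharp-y\|\le6r$, which gives the bound. ∎

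So far the programs may depend on $F$ through finitely many rational constants. For equations, even this dependence can be removed.

**Theorem 5.3 (Uniform Inverse Function Theorem).** There is one algorithm with the following property. Let $\mathbb M$ be a subanalytic quasi-metric space, and let $F:\mathbb M\to\mathbb R^l$ be continuous subanalytic. Then there is a constant $C$ such that, **for every $y\in F(\mathbb M)$ and every $N\ge2$**, the algorithm stops after at most $C\log N$ operations on numbers with at most $CN$ bits, and returns $x\in\mathbb M$ with
$$\|F(x)-y\|\le2^{-N}.$$
The algorithm is given only $N$, the dimensions, the number of charts, and approximate access to $y$ and to the values of $F$ in the charts.

If $F$ is injective, there is also $\alpha>0$, independent of $y$, such that
$$\max\big\{\operatorname{dist}(x,F^{-1}(y)),\ \operatorname{dist}(F^{-1}(y),x)\big\}\le C\,2^{-\alpha N}.$$

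*Proof.* Regard the maps $F\circ\pi_i$ as the components of one map on $I^n$. Apply Corollary 5.2 to the relations
$$R_i=\{(F(\pi_i(x)),x):x\in I^n\},$$
with a fixed multiple of $N$ in place of $N$, and clamp the outputs to $I^n$. By Hölder continuity, we obtain finitely many programs such that, for each $y\in F(\mathbb M)$, one of them reaches residual $2^{-N-2}$ within the required bounds.

We find these programs by Levin's universal search [13]. Enumerate all finite programs. In round $j$, run each of the first $j$ programs on $(y,N)$, aborting it after $j\log N$ operations or when a number exceeds $jN$ bits. Evaluate the residual of each returned point within $2^{-N-2}$. Stop when the computed residual is at most $2^{-N-1}$.

An accepted point has residual at most $2^{-N}$. The search ends no later than the first round in which $j$ exceeds the indices and the constants of the finitely many programs above. This round does not depend on $y$ or $N$, which proves the cost bound.

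If $F$ is injective, the last assertion follows from (S3), applied on $I^{2n}$ to $\operatorname{dist}(\pi_i(x),\pi_j(x'))$ and $\|F(\pi_i(x))-F(\pi_j(x'))\|$. ∎

**Corollary 5.4 (Fréchet Means).** Let $\mathbb M$ be a subanalytic quasi-metric space and let $k\ge1$. There is a program, with access only to approximate values of the distance, that does the following. For all $x_1,\dots,x_k\in\mathbb M$ and all weights $\lambda_j\ge0$ with sum $1$, it returns a point at which
$$f(x)=\sum_{j=1}^k\lambda_j\operatorname{dist}(x,x_j)^2$$
is within $2^{-N}$ of its global minimum. It uses $O(\log N)$ operations, uniformly in the points and weights. If $\mathbb M$ is CAT(0), the output lies within $2^{-N/2}$ of the mean.

*Proof.* Take for $F$ the distance in all pairs of charts. Fix charts for the $x_j$ and for $x$. The relation stating that $x$ minimizes $f$ in its chart is compact and definable. Corollary 5.2 and Hölder continuity give an approximate minimizer in each chart. We evaluate $f$ at these points and keep the best. The last claim follows from the variance inequality $\operatorname{dist}(x,\bar x)^2\le f(x)-f(\bar x)$, where $\bar x$ is the mean [23]. ∎

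**Remark 5.5.** By Theorem 5.1, if a continuous subanalytic $F$ is computable in time polynomial in the number of digits, then so is every continuous function on a cube that is definable from it. For $C^\infty$ functions the corresponding statement already fails for $y\mapsto\max_xF(x,y)$, unless $\mathrm P=\mathrm{NP}$ [8].

The order $\log N$ cannot be lowered. The argument is of the classical kind found in [3], and we include it for completeness.

**Proposition 5.6.** No deterministic algorithm, even with exact values, reaches $|F(x)|\le2^{-N}$ with $o(\log N)$ evaluations for every analytic $F:I\to\mathbb R$ that has a root and satisfies $2/3\le F'\le2$.

*Proof.* Concatenate the runs for $N=2^{2^i}$, $i\ge1$, and count outputs as queries. Call the queries $x_1,x_2,\dots$, and put $\sigma_k=\exp(-2\cdot3^k)$. We answer $x_k$ by a number $s_k$ with $|s_k|\ge\sigma_k$. Starting from $\psi_0(s)=s$, set
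$$\psi_k(s)=\psi_{k-1}(s)+\epsilon_k\prod_{j<k}(1-s/s_j),$$
where $\epsilon_k\in\{0,4\sigma_k\}$ is chosen so that $|x_k-\psi_k(0)|\ge2\sigma_k$.

On the complex disc $|s|\le3$, the increment is at most $4^k\exp(-3^k)\le2^{-k-1}$. Thus $|\psi_k(s)-s|\le1/2$ there, and Cauchy's estimate gives $1/2\le\psi_k'\le3/2$ on $[-2,2]$. Let $s_k\in[-2,2]$ solve $\psi_k(s_k)=x_k$. Then $|s_k|\ge\sigma_k$.

The limit $\psi$ is analytic and satisfies $\psi(s_k)=x_k$ for all $k$. So $F=\psi^{-1}$ belongs to the stated class, agrees with all answers, and has $|F(x_k)|\ge\exp(-2\cdot3^k)$. The first $i$ runs must therefore use $\Omega(2^i)$ evaluations in total. A bound of $o(\log N)$ per run would give $o(2^i)$. ∎

## 6 An Example

The following example shows why the path must depend on $y$. Let $\chi:I^2\to[0,1]^2$ be an unknown diffeomorphism, analytic near $I^2$, and put
$$F=F_0\circ\chi,\qquad F_0(v_1,v_2)=(v_1^2v_2^2,\ v_2^2).$$
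We solve $F(x)=(y_1,t)$ for $0<y_1<t<1$. Each of these equations has a regular root, but the Jacobian degenerates as $y_1\to0$.

Consider first the straight path from $y=(y_1,t)$ to $(1,1)$. At parameter $w$, the root $x(w)$ satisfies
$$\chi_1(x(w))=\left(\frac{y_1+w(1-y_1)}{t+w(1-t)}\right)^{1/2}.$$
Take $y_1=t/4$. This expression equals $1/2$ at $w=0$, whereas for each fixed $w>0$ it tends to $1$ as $t\to0$. Extrapolation therefore predicts the wrong endpoint as long as $w$ is much larger than $t$. Every single path is analytic, yet no estimate like (A2) holds uniformly.

The chart of Lemma 4.6 for this region is $F_0$ itself. It suggests the path
$$Y(w)=F_0\big(v+w(\mathbf 1-v)\big),\qquad v=\big(y_1^{1/2}t^{-1/2},\ t^{1/2}\big).$$
The root is now $\chi^{-1}(v+w(\mathbf 1-v))$, whose derivatives in $w$ are bounded independently of $y$. Along the path, $\det DF_0\ge4w^4$, so the root is $w^m$-regular for a fixed $m$ and uniformly small $w$. The coefficients of $Y$ are Laurent polynomials in $t^{1/2}$ whose coefficients depend on $y_1$ alone, as in (3). The unknown map $\chi$ does not appear in them.

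## 7 Conclusions and Limitations

For continuous subanalytic problems, the uniform $O(\log N)$ cost given by the Newton-Kantorovich theorem holds without smoothness or regularity assumptions. It also persists under any fixed first-order construction, including inversion, global minimization and minimax.

The theorems describe the dependence on the accuracy and on the right-hand side only. We give no bound for the constants in terms of $F$, the dimension, or the sample size in Corollary 5.4. The chord system has exponentially many unknowns, and the universal search is not meant for implementation. Continuity cannot be dropped, since an evaluation of a step function reveals at most one bit about the position of its jump.

For tree space with its explicit semialgebraic metric, Renegar's theorem already gives an arithmetic bound of order $\log N$. Corollary 5.4 extends this to transcendental distances and to distances given only by an oracle. It does not cover length metrics that are not known to be subanalytic.
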